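# Loss Gap Geometry Determines the Round Complexity of Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the loss gaps of all clients agree up to $\Gamma$, any one client can find a $\Gamma$-optimal global model alone. We determine how many communication rounds are needed to do better when the losses are convex. Our results cover the standard federated objective, the worst loss gap, and the loss gap parity objective of Erraji et al. (2026) in the range where its client weights cannot be negative. The near-optimal models of a client define a norm, which is the same for all clients up to a constant. Let $U_T$ be the unconditionality (UMD) constant of martingales of length $T$ in this norm. For a fixed number of clients, we show that the optimal error after $T$ rounds has order $\Gamma U_T/T$. The upper bound holds when the norm is public and uses one vector per client per round. The lower bound holds on large powers of every finite-dimensional normed space. It applies to all protocols, even with unlimited local computation and exponentially long messages. When the norm is unknown, a deterministic protocol still achieves error $O(\Gamma U_T^2/T)$. Without any control on the norm, similarity does not help in high dimension: for $\beta$-smooth losses on a ball of radius $R$, the optimal error is $\Theta(\min\{\Gamma,\beta R^2/T^2\})$.

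## 1 INTRODUCTION

Federated learning trains a single model on data held by several clients (McMahan et al., 2017). Clients can compute extensively between synchronizations, so the main cost is often the number of communication rounds. A central question is which kinds of similarity between clients make this number small. The answer is well understood for similarity of Hessians (Arjevani and Shamir, 2015; Kovalev et al., 2022), a notion that does not apply to nonsmooth losses.

Erraji et al. (2026) approach heterogeneity through fairness. The *loss gap* of a client is the excess of its loss over the best loss it could achieve alone, and their algorithm EAGLE penalizes the variance of these gaps. To analyze it, they introduce the largest difference $\Gamma$ between the gaps of two clients at a common model. Their guarantees for the fair objective concern stationary points and depend on smoothness and gradient bounds. They leave global optimality open, even for convex losses.

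The measure $\Gamma$ involves only loss values and is invariant under changes of coordinates. Moreover, one client can reach error $\Gamma$ without help. One might therefore hope that a few rounds give error $\Gamma/100$, however badly conditioned the problem is.

We show that this depends on one geometric quantity. The near-optimal models of a client define a norm, which we call the *gap norm*. Let $U_T$ be the largest factor by which the size of a martingale of length $T$ can grow in this norm when the signs of its increments are changed. For a fixed number of clients and a public norm, our main result is

$$\text{optimal error after }T\text{ rounds}\;\asymp\;\Gamma\,U_T/T .$$

The upper bound holds for every norm. The lower bound holds for models made of many blocks from any prescribed normed space, a construction that leaves $U_T$ unchanged.

Martingales enter as follows. If clients repeatedly announce their best estimates of the optimal model, the public estimate is a martingale. The accumulated disagreement of one client is the sum of every other increment, which $U_T$ controls. Conversely, we turn any martingale with a large sign transform into a federation whose solution requires following a long chain of pointers.

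We also give a protocol that needs no shared knowledge of the norm, at the price of replacing $U_T$ by $U_T^2$. Finally, we show that in the worst geometry, improving on purely local training by a large constant factor takes polynomially many rounds in the dimension.

**Related work.** Arjevani and Shamir (2015) are the closest predecessors. They prove round lower bounds for convex problems, with and without Hessian similarity. These bounds, like those of Scaman et al. (2018) and Woodworth et al. (2020), are Euclidean and restrict how a multi-round algorithm forms its iterates. Unrestricted protocols are studied by Tsitsiklis and Luo (1987), Assadi et al. (2019) and Ghadiri et al. (2024), mainly for exact or highly accurate solutions. Non-Euclidean geometry appears in work on gradient compression (Mayekar and Tyagi, 2020) and on second-order similarity (Dvinskikh et al., 2026). Rates of order $1/T$ for saddle-point problems are known given suitable regularizers (Nemirovski, 2004; Sherman, 2017). We are not aware of an earlier characterization of round complexity for general norms.

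Martingale inequalities are known to govern online learning (Srebro et al., 2011). In particular, Foster et al. (2017) relate the UMD property to adaptive regret. We also use the exchange of posterior means from the theory of agreement (Geanakoplos and Polemarchakis, 1982; Aaronson, 2005), minimax duality for regret (Abernethy et al., 2009), the extrapolation step of Chambolle and Pock (2011), and round elimination (Nisan and Wigderson, 1993; Miltersen et al., 1998). Our dimension reduction is a sampling argument of the kind used for the approximate rank of the greater-than matrix (Alon et al., 2013).

## 2 FAIR FEDERATED LEARNING: FROM LOSS GAPS TO GAP GEOMETRY

There are $K\ge2$ clients. Client $k$ knows a loss $L_k$ on $\mathcal H\subset\mathbb R^d$. Its loss gap is $r_k(\theta):=L_k(\theta)-\min_{\mathcal H}L_k$, and we write $r=(r_1,\dots,r_K)$.

**Assumption 1.** The set $\mathcal H$ and the numbers $\Gamma>0$ and $M\ge2\Gamma$ are public, and the following hold.

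- (Convexity) $\mathcal H$ is a convex body, and each $L_k$ is convex and continuous.
- (Heterogeneity) $|r_k(\theta)-r_{k'}(\theta)|\le\Gamma$ for all $k,k'$ and $\theta\in\mathcal H$.
- (Finite range) $r_k\le M$ on $\mathcal H$.

The bound $M$ affects only the precision of messages.

**Objectives.** We minimize $\Phi(r(\theta))$. The *error* of $\hat\theta$ is $\Phi(r(\hat\theta))-\Phi^*$, where $\Phi^*$ is the minimum. We call $\Phi:\mathbb R^K\to\mathbb R$ *admissible* if it is convex, nondecreasing in each coordinate, and satisfies

$$\Phi(0)=0,\qquad \Phi(r+a\mathbf 1)=\Phi(r)+a\ \ (a\in\mathbb R),\qquad \Phi(r)\ge\frac1K\sum_k r_k .$$

The mean and the maximum are admissible. Up to an additive constant, the objective of EAGLE is

$$\Phi_\lambda(r):=\frac1K\sum_k r_k+\frac{\lambda}{K(K-1)}\sum_k\sum_{k'\ne k}(r_k-r_{k'})^2 .$$

Its partial derivatives are

$$\partial_k\Phi_\lambda(r)=\frac1K\Big[1+\frac{4\lambda}{K-1}\sum_{k'\neq k}(r_k-r_{k'})\Big].\tag{1}$$

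If $4\lambda\Gamma\le1$, these lie in $[0,2/K]$ and sum to one on the set $\{\max_k r_k-\min_k r_k\le\Gamma\}$. The supremum of the tangent planes of $\Phi_\lambda$ over this set is admissible and agrees with $\Phi_\lambda$ there. We identify $\Phi_\lambda$ with this extension. Proposition 1 shows that the restriction on $\lambda$ cannot be relaxed uniformly in $K$.

**Protocols.** In each round, all clients simultaneously send a message of $b$ bits. A message may be any function of the sender's loss, all earlier messages, and shared randomness. The server relays the messages at no charge and outputs $\hat\theta\in\mathcal H$ after $T$ rounds.

**Definition 1 (Gap norm).** Let $C_k:=\{\theta\in\mathcal H:r_k(\theta)\le2\Gamma\}$. The gap norm $\|\cdot\|_k$ is the norm with unit ball $C_k-C_k$. We write $X_k:=(\mathbb R^d,\|\cdot\|_k)$.

The gap norms of any two clients agree up to a factor $3/2$ (Lemma 1), so we state our results in terms of $X_1$.

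**Definition 2 (UMD constant).** For a normed space $X$, let $U_T(X)$ be the least number $U$ such that

$$\Big(\mathbb E\Big\|\sum_{t=1}^T\varepsilon_t(Y_t-Y_{t-1})\Big\|^2\Big)^{1/2}\le U\,\big(\mathbb E\|Y_T\|^2\big)^{1/2}$$

for all signs $\varepsilon_t\in\{-1,1\}$ and all $X$-valued martingales $Y_1,\dots,Y_T$ on finite probability spaces. Here $Y_0:=0$ by convention.

We write $\ell_2^N(X)$ for $X^N$ with the norm $(\sum_i\|x_i\|^2)^{1/2}$. It has the same constant $U_T$ as $X$. Table 1 collects classical bounds (Burkholder, 1984; Randrianantoanina, 2002; Hytönen et al., 2016, Chapter 4). Invertible linear maps do not change them.

| Unit ball | Bound on $U_T$, for all $T$ |
|---|---|
| Ellipsoid | $1$ |
| $\ell_p$ ball, $1<p<\infty$ | $O(p^*)$, where $p^*=\max\{p,p/(p-1)\}$ |
| Section or projection of the ball of $\ell_1^m$ or $\ell_\infty^m$ | $O(\log m)$ |
| Trace or operator norm ball of $m\times m$ matrices | $O(\log m)$ |
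| Any symmetric convex body in $\mathbb R^d$ | $\sqrt d$ |

*Table 1: UMD constants of common geometries.*

## 3 FEDERATED LEARNING ALGORITHMS UNDER LOSS GAP SIMILARITY

We describe the algorithms after rescaling the losses so that $\Gamma=1$. Both work with a pair $z=(x,s)$, where $x$ is a model and $s\in\mathbb R^K$ is a vector of target gaps. Client $k$ is concerned with $z^k:=(x,s_k)$, and measures its dissatisfaction by

$$f_k(x,\sigma):=\min_{y\in C_k}\big\{(r_k(y)-\sigma)_++3\|x-y\|_k\big\}.\tag{2}$$

Both algorithms minimize the convex function $J(z):=\Phi(s)+\sum_kf_k(z^k)$. If $\theta^*$ is optimal and $z^*:=(\theta^*,r(\theta^*))$, then $J(z^*)=\Phi^*$. One final *repair round* turns any public $z$ into a model with objective at most $J(z)$ (Lemma 3).

**Known geometry.** The first algorithm is defined for a prior distribution on federations. A minimax argument then gives a mixture of such algorithms that works for every federation.

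> **Algorithm 1 (Averaged announcements).**
> 1. Client 1 sends a point of $C_1$.
> 2. For $t=1,\dots,T$, let $\Pi_t$ be the messages so far. Each client $k$ sends $a_t^k:=\mathbb E[z^{*k}\mid L_k,\Pi_t]$.
> 3. Apply the repair round to $\bar z:=\frac1T\sum_t\mathbb E[z^*\mid\Pi_t]$.

**Unknown geometry.** Define

$$P_k:=\{(q,-w):\|q\|_{k,*}\le3,\ 0\le w\le1\},\qquad \phi_k(p):=\max_{y\in C_k}\langle p,(y,r_k(y))\rangle .$$

Writing both terms in (2) as maxima and applying the minimax theorem gives

$$f_k(z^k)=\max_{p\in P_k}\{\langle p,z^k\rangle-\phi_k(p)\}.\tag{3}$$

The second algorithm solves the resulting saddle-point problem. Each party uses a *stable rule*, an online rule whose regret pays for its own movement (Lemma 4). Each party builds its rule from its own gap norm alone.

> **Algorithm 2 (Primal–dual method with private geometry).**
> 1. Client 1 sends $z_0\in\mathcal Z:=C_1\times[0,2]^K$. Set $z_{-1}:=z_0$.
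> 2. For $t=1,\dots,T$:
>    - Each client $k$ sends the point $p_t^k\in P_k$ chosen by its stable rule for the loss $p\mapsto\phi_k(p)-\langle p,2z_{t-1}^k-z_{t-2}^k\rangle$.
>    - Client 1 sends the point $z_t\in\mathcal Z$ chosen by its stable rule for the loss $z\mapsto\Phi(s)+\sum_k\langle p_t^k,z^k\rangle$.
> 3. Apply the repair round to $\bar z:=\frac1T\sum_t z_t$.

### 3.1 Theoretical Analysis

All messages are rounded to $b_0=O((d+K)\log(dKTM/\Gamma))$ bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise. All proofs are in Appendix A.

**Theorem 1 (Convergence with known geometry).** *Let Assumption 1 hold and let $\Phi$ be admissible. Suppose that a public norm satisfies $\|\cdot\|_0\le\|\cdot\|_1\le\kappa\|\cdot\|_0$, and let $X_0:=(\mathbb R^d,\|\cdot\|_0)$. For every $T\ge 1$, there is a randomized $T$-round protocol with $b_0$-bit messages and expected error*

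$$O\Big(K\kappa\,\frac{\Gamma\,U_T(X_0)}{T}\Big).$$

*If $\Phi=\Phi_\lambda$ with $4\lambda\Gamma\le1$, and each $r_k$ is $G\Gamma$-Lipschitz for $\|\cdot\|_1$, the factor $K$ can be replaced by $1+G$.*

**Theorem 2 (Convergence with unknown geometry).** *For every admissible $\Phi$ and every $T\geq 1$, there is a deterministic $T$-round protocol with $b_0$-bit messages whose error on every federation satisfying Assumption 1 is*

$$O\Big(K\,\frac{\Gamma\,U_T(X_1)^2}{T}\Big).$$

These are guarantees of global optimality, and the displayed bounds contain no smoothness constant, gradient bound or radius. For example, suppose that the gap norm is equivalent, up to a constant, to an unknown linear image of the $\ell_\infty^d$ norm. Then $O(K\log^2 d\cdot\Gamma/\epsilon)$ rounds give error $\epsilon$, regardless of the conditioning of the linear map.

### 3.2 Practical Considerations

**Nearly quadratic losses.** Suppose that $C_1$ lies in the interior of $\mathcal H$, and that $r_1$ is within $\Gamma$ of a positive definite quadratic form centered in $\mathcal H$. Then $C_1$ lies between the level sets $\Gamma$ and $3\Gamma$ of this form, so $U_T(X_1)\le\sqrt3$. Theorem 2 gives $O(K\Gamma/\epsilon)$ rounds, even if no loss is differentiable.

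**Publishing the geometry.** Client 1 can describe the John ellipsoid of $C_1-C_1$, up to a constant factor, in one message of $O(d^2\log(dM/\Gamma))$ bits. Theorem 1 then gives error $O(K\sqrt d\,\Gamma/T)$ for every federation.

**Local computation.** For a Euclidean norm, a stable rule is a proximal step. For general norms, both algorithms rely on minimax arguments, and we do not claim that they are computationally efficient.

## 4 LOWER BOUNDS

In Theorems 3 and 4, all clients share a minimizer. Exact loss gap parity is therefore available at no cost in utility, and $\Phi^*=0$. A lower bound on the mean gap then applies to every admissible objective and to every $\Phi_\lambda$.

**Theorem 3 (Lower bound in every geometry).** *For every nonzero finite-dimensional normed space $X$ and every $T\ge 1$, there is $c_1=c_1(X,T)>0$ with the following property. Let $\log(2Kb)\le c_1N$, and let $\mathcal H$ be the unit ball of $\ell_2^N(X)$. For every randomized $T$-round protocol with $b$-bit messages, there are convex $(\Gamma/2)$-Lipschitz losses on $\mathcal H$, with a common minimizer, such that*

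$$\mathbb E\,\frac1K\sum_k r_k(\hat\theta)\ \ge\ \frac{\Gamma\,U_T(X)}{10240\,T}.$$

Any convex $(\Gamma/2)$-Lipschitz losses on this ball have gaps in $[0,\Gamma]$. They therefore satisfy Assumption 1, and their gap norm is half the norm of $\ell_2^N(X)$. Theorem 1 applies with $\kappa=G=1$, which gives our main result.

**Corollary 1 (Minimax error).** *Fix $X$, $K$ and $T$. For all sufficiently large $N$ and all $b_0\le b\le e^{c_1N}/(2K)$, the minimax error over these federations is*

$$\Theta\Big(\frac{\Gamma\,U_T(X)}{T}\Big)$$

*for every $\Phi_\lambda$ with $0\le4\lambda\Gamma\le1$. The constants are universal. Up to a factor $K$, the same rate holds for every admissible objective over all federations on $\mathcal H$ that satisfy Assumption 1 and have this gap norm.*

Thus exponentially long messages are no more useful than a single vector. Now consider any family of gap norms closed under the powers $\ell_2^N$. For fixed $K$, Theorems 2 and 3 show that the rate $O(\Gamma/T)$ is achievable throughout the family **if and only if its UMD constants are bounded**. This holds whether or not the norm is public.

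Our next result concerns ordinary smooth losses, with no assumption on the gap norm.

**Theorem 4 (Similarity alone does not save rounds).** *There is a universal constant $c_2$ with the following property. Let $d\ge c_2T^3\log(2TKb)$, and let $\mathcal H$ be a Euclidean ball of radius $R$ in $\mathbb R^d$. For all $\beta,\Gamma>0$ and every randomized $T$-round protocol with $b$-bit messages, there are convex $\beta$-smooth losses with heterogeneity at most $\Gamma$ and a common minimizer in $\mathcal H$ such that*

$$\mathbb E\,\frac1K\sum_k r_k(\hat\theta)=\Omega\Big(\min\Big\{\Gamma,\frac{\beta R^2}{T^2}\Big\}\Big).$$

For the standard objective this is tight. Local training attains the first term, and accelerated gradient descent (Nesterov, 1983), which ignores similarity, attains the second. Taking $\beta$ large shows that error $c\Gamma$, for a small constant $c$, requires $\Omega((d/\log d)^{1/3})$ rounds with two clients and messages of polynomial length.

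Finally, once $4\lambda\Gamma>1$, the weights (1) can be negative and the objective can reward leveling down. This makes the communication cost exponential.

**Proposition 1 (The threshold on $\lambda$).** *Let $a:=4\lambda\Gamma>1$ and $a(K-3)>K-1$. There is $\epsilon_0(a,K)>0$ such that, for every $d\ge K$ and a suitable $\mathcal H\subset\mathbb R^d$, minimizing $\Phi_\lambda$ to expected error $\epsilon_0\Gamma$ under Assumption 1 requires $\Omega(2^{c(d-K)})$ bits in total, for a universal $c>0$.*

## 5 DISCUSSION AND CONCLUSION

We characterized the number of rounds needed for convex federated learning under loss gap similarity. For a public geometry, it is determined by the UMD constants of the gap norm. For an unknown geometry, boundedness of these constants is still necessary and sufficient for the rate $\Gamma/T$. When $4\lambda\Gamma\le1$, the loss gap parity objective has the same minimax rate as the standard one.

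Several questions remain open. We do not know whether the square in Theorem 2 is necessary, or whether the factor $K$ is necessary for non-Lipschitz losses. With messages of polynomial length, the worst-case number of rounds at error $c\Gamma$ lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms. Our hard losses have very long descriptions, as they must to defeat very long messages, so more structured losses may be easier. Efficient stable rules for non-Euclidean norms would be needed to use Algorithm 2 in practice.

# Supplementary Material

## A DETAILED THEORETICAL RESULTS AND PROOFS

We first prove the lemmas and then the main results. In the upper bounds, we take $\Gamma=1$ and translate $\mathcal H$ to contain the origin. We write $\|\cdot\|_{\mathcal H}$ for the norm with unit ball $\mathcal H-\mathcal H$, and $|\cdot|_k$ for the norm of $X_k\oplus_2\mathbb R$.

### A.1 Lemmas for the Upper Bounds

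**Lemma 1 (Properties of the gap norms).** *For all $j,k$, we have $\theta^*\in C_k$ and $r_j\le3$ on $C_k$. Moreover, $\|\cdot\|_j\le\frac32\|\cdot\|_k$ and $\|\cdot\|_k\le M\|\cdot\|_{\mathcal H}$.*

*Proof.* Let $\theta_j$ minimize $r_j$. All gaps at $\theta_j$ are at most $1$, so $\Phi^*\le1$. Since $\Phi$ dominates the mean, some gap at $\theta^*$ is at most $1$, and hence all are at most $2$. The bound on $C_k$ follows from heterogeneity.

For $t\ge2$, convexity gives $\{r_j\le t\}\subset\theta_j+\frac t2(C_j-\theta_j)$. Take $t=3$ and $t=M$, and pass to difference bodies. ∎

**Lemma 2 (Properties of $U_T$).** *The sequence $U_T(X)$ is nondecreasing, with $U_1=1$ and $U_{2T}\le3U_T$. It is unchanged when $X$ is replaced by $X^*$, $X\oplus_2\mathbb R$ or $\ell_2^N(X)$.*

*Proof.* Monotonicity follows by appending zero increments. To bound $U_{2T}$, split a martingale into $(Y_t)_{t\le T}$ and $(Y_{T+t}-Y_T)_{t\le T}$. Their terminal $L_2$ norms are at most $\|Y_{2T}\|_{L_2}$ and $2\|Y_{2T}\|_{L_2}$. The adjoint of a sign transform on $L_2(X)$ is the same transform on $L_2(X^*)$. Finally, squared norms add across the blocks of an $\ell_2$ sum, and $U_T(\mathbb R)=1$. ∎

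**Lemma 3 (Repair round).** *Given a public $z=(x,s)$ with $x\in\mathcal H$, one vector and one scalar from each client determine $\hat\theta\in\mathcal H$ with $\Phi(r(\hat\theta))\le J(z)$.*

*Proof.* Client $k$ finds a minimizer $y_k$ in (2) and sets $\eta_k:=\|y_k-x\|_k$. It writes $y_k-x=\eta_k(u_k-v_k)$ with $u_k,v_k\in C_k$, and sends $\eta_k$ and $u_k$. Set

$$\hat\theta:=\frac{x+\sum_j\eta_ju_j}{1+\sum_j\eta_j}=\frac{y_k+\eta_kv_k+\sum_{j\ne k}\eta_ju_j}{1+\sum_j\eta_j}.$$

The second expression is valid for every $k$. Convexity and Lemma 1 give

$$r_k(\hat\theta)\le r_k(y_k)+3\sum_j\eta_j\le s_k+\sum_jf_j(z^j).$$

Now use that $\Phi$ is nondecreasing and that $\Phi(s+a\mathbf 1)=\Phi(s)+a$. ∎

**Finite precision.** By Lemma 1, every transmitted model, linear form or scalar has size $O(M)$ in $\|\cdot\|_{\mathcal H}$, its dual, or absolute value. We round it to a public $\delta$-net, with $\delta=(2dKTM)^{-c}$ for a large constant $c$. Models are rounded within $\mathcal H$. The volume bound on nets gives messages of $b_0$ bits. Each rounding changes the norms and pairings used below by at most $1/T$.

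The output can also be taken in a fixed finite net. The centroid $o$ of $\mathcal H$ satisfies $o+(\mathcal H-\mathcal H)/(d+1)\subset\mathcal H$. Suppose the server knows a point $\tilde\theta$ within $\eta/(2d+2)$ of an intended output $\theta\in\mathcal H$. Any net point within $\eta/(2d+2)$ of $(1-\eta)\tilde\theta+\eta o$ then lies in $(1-\eta)\theta+\eta\mathcal H$. Outputting it increases each gap by at most $\eta M$. Taking $\eta=1/(TM)$ also absorbs the rounding in Lemma 3.

**Lemma 4 (Stable rules).** *Let $\mathcal D$ be a compact convex set in finite dimension, and let $\Psi:\mathcal D^T\to\mathbb R$ be convex and continuous. Suppose that $\mathbb E\Psi(Y_1,\dots,Y_T)\le V$ for every $\mathcal D$-valued martingale on a finite probability space. Let $\mathcal L$ be a finite set of sequences $(\ell_1,\dots,\ell_T)$ of continuous convex functions on $\mathcal D$. There is a deterministic rule that chooses $y_t\in\mathcal D$ from $\ell_1,\dots,\ell_t$ and guarantees, on every sequence in $\mathcal L$,*

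$$\sum_t\ell_t(y_t)-\min_{y\in\mathcal D}\sum_t\ell_t(y)+\Psi(y_1,\dots,y_T)\le V .$$

*Proof.* The rules form a finite-dimensional compact convex set, on which the left side is convex and continuous. By the minimax theorem, it suffices to prove the bound in expectation for each distribution on $\mathcal L$.

Let $y^*$ minimize the total loss, and choose $y_t:=\mathbb E[y^*\mid\ell_1,\dots,\ell_t]$. Jensen's inequality gives $\mathbb E\ell_t(y_t)\le\mathbb E\ell_t(y^*)$. The sequence $(y_t)$ is a martingale, so $\mathbb E\Psi\le V$. ∎

### A.2 Lemmas for the Lower Bounds

Consider a complete $W$-ary tree of depth $n$. Each internal node has an independent uniform pointer to one of its children. Alice knows the pointers at even depths, including the root, and Bob knows the others. Following the pointers from the root leads to a leaf $\omega^*$.

**Lemma 5 (Pointer chasing).** *Let $n=2T+1$. If Alice and Bob simultaneously send $B$ bits in each of $T$ rounds, any guess based on the transcript equals $\omega^*$ with probability at most $1/W+T\sqrt{B/W}$.*

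*Proof.* We use round elimination. The claim is clear for $T=0$. For $T\geq 1$, we may fix the randomness of the protocol. Let $m_A,m_B$ be the first messages, and let $i,j$ be the first two pointers on the path. Let $\mathcal A,\mathcal B$ be the two players' pointers in the subtree reached through $(i,j)$.

Given $(i,j)$, the players' inputs are independent and $(\mathcal A,\mathcal B)$ is uniform. With $Z:=(i,j,m_A,m_B)$, this gives

$$I(\mathcal A,\mathcal B;Z)=I(\mathcal A;m_A\mid i,j)+I(\mathcal B;m_B\mid i,j).$$

A message of $B$ bits carries on average at most $B/W$ bits about each of $W$ independent variables. Given $i$, the index $j$ is uniform and independent of Alice's input, so the first term is at most $B/W$. The second term is at most the information, given $i$, that $m_B$ carries about all of Bob's pointers in the subtree of $i$. Since $i$ is uniform and independent of his input, this is also at most $B/W$. By Pinsker's inequality, the joint law of $(\mathcal A,\mathcal B)$ and $Z$ is within total variation $\sqrt{B/W}$ of the product of its marginals.

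Now take a uniform instance of depth $n-2$. The players sample $Z$ publicly and use their instance as $(\mathcal A,\mathcal B)$. Each completes its input privately from the conditional law given $Z$ and its own part, arbitrarily if the conditioning event is null. They then run the last $T-1$ rounds.

The original inputs are independent given $Z$. This simulation would therefore be exact under the true joint law of $(\mathcal A,\mathcal B,Z)$. It loses at most $\sqrt{B/W}$ in success probability, and induction completes the proof. ∎

From now on, set $n:=2T+1$ and $W:=64T^2Kb$. Let $\omega\wedge\omega'$ be the depth of the last common ancestor of two leaves. Define $H(t):=(-1)^t$ for $0\le t<n$, and $H(n):=0$.

**Lemma 6 (Alternating systems give hard federations).** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$ and let $\alpha>0$. Suppose that vectors $x_\omega$ and linear forms $p_\omega$, indexed by the leaves, satisfy*

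$$|\langle p_\omega,\theta\rangle|\le\|\theta\|,\qquad|\langle p_\omega,x_{\omega'}\rangle-\alpha H(\omega\wedge\omega')|\le\alpha/20\tag{4}$$

*for all $\theta,\omega,\omega'$. Let $g_A$ be the distance to the convex hull of those $x_\omega$ whose path follows Alice's pointer at each of her nodes. Define $g_B$ likewise.*

*Suppose that $\lfloor K/2\rfloor$ clients have inputs determined by $g_A$, and the others have inputs determined by $g_B$. Then the output of any $T$-round protocol with $b$-bit messages satisfies $g_A(\hat\theta)+g_B(\hat\theta)>\alpha/20$ with probability at least $3/4$.*

*Proof.* Suppose that $g_A(\theta)+g_B(\theta)\le\alpha/20$. Let $y_A,y_B$ be nearest points to $\theta$ in the two hulls. Write $y_A$ as a convex combination of Alice's vectors, and let $\mu$ be its total weight on leaves other than $\omega^*$.

Any other leaf of Alice departs from $\omega^*$ at one of Bob's nodes, where $H=-1$. Any other leaf of Bob departs where $H=1$. Hence

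$$\langle p_{\omega^*},y_A\rangle\le-\alpha\mu+\alpha/20,\qquad\langle p_{\omega^*},y_B\rangle\ge-\alpha/20 .$$

Since $\|y_A-y_B\|\le\alpha/20$, we get $\mu\le3/20$. For every leaf $\omega$, it follows that

$$|\langle p_\omega,\theta\rangle-\alpha H(\omega\wedge\omega^*)|\le\frac{\alpha}{20}+\frac{\alpha}{20}+2\alpha\mu<\frac\alpha2 .$$

Thus $\omega^*$ is the only leaf with $|\langle p_\omega,\theta\rangle|<\alpha/2$, and $\theta$ determines it. Alice and Bob can simulate the protocol with $B=Kb$. By Lemma 5, they identify $\omega^*$ with probability at most $1/64+1/8<1/4$. ∎

Both $g_A$ and $g_B$ are convex and vanish at $x_{\omega^*}$. Each group contains at least a third of the clients.

### A.3 Proof of Theorem 1

We analyze $T$ iterations of each algorithm, which take at most $2T+3$ rounds. This changes only constants, because $U_T$ is nondecreasing and a single round already achieves error $O(1)$.

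Fix a finitely supported prior on federations satisfying the hypotheses, and run Algorithm 1. Let $x_0$ be the first message and $m_t^k$ the rounded version of $a_t^k$. Define

$$z_t:=\mathbb E[z^*\mid\Pi_t],\qquad e_t^k:=\mathbb E[z^{*k}\mid\Pi_t,m_t^k].$$

By the tower property, $e_t^k=\mathbb E[a_t^k\mid\Pi_t,m_t^k]$. Both $e_t^k$ and $a_t^k$ are therefore within the rounding error of $m_t^k$, so $|e_t^k-a_t^k|_k=O(1/T)$.

For fixed $k$, the sequence

$$z_1^k,\ e_1^k,\ z_2^k,\ e_2^k,\ \dots,\ z_T^k,\ e_T^k$$

is a martingale, and it remains one after subtracting $(x_0,0)$. Since $\theta^*\in C_1$, we have $\|\theta^*-x_0\|_0\le2$. Hence $|z^{*k}-(x_0,0)|_0\le3$, and the same holds for its conditional expectations. The sum of the even increments is an average of two sign transforms. Lemma 2 therefore gives

$$\mathbb E\Big|\sum_{t=1}^T(e_t^k-z_t^k)\Big|_0\le3U_{2T}(X_0)\le9U_T(X_0).$$

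Let $\bar a^k:=\frac1T\sum_ta_t^k$. Since $\|\cdot\|_k\le\frac32\kappa\|\cdot\|_0$, we obtain

$$\mathbb E|\bar a^k-\bar z^k|_k=O(\kappa U_T(X_0)/T).\tag{5}$$

The convex set $\{(y,\sigma):y\in C_k,\ r_k(y)\le\sigma\}$ is determined by $L_k$ and contains $z^{*k}$. It therefore contains every $a_t^k$, and also $\bar a^k$. Thus $f_k(\bar a^k)=0$. The function $f_k$ is $\sqrt{10}$-Lipschitz for $|\cdot|_k$. Writing $\bar z=(\bar x,\bar s)$, Jensen's inequality gives $\mathbb E\Phi(\bar s)\le\mathbb E\Phi^*$. By (5),

$$\mathbb E[J(\bar z)-\Phi^*]=O(K\kappa U_T(X_0)/T).$$

Lemma 3 gives the claimed error under the prior.

In the Lipschitz case, output $\bar x$ without repair. Then

$$r_k(\bar x)\le\bar s_k+O(1+G)\,|\bar a^k-\bar z^k|_k .$$

The slopes of $\Phi_\lambda$ lie in $[0,2/K]$, so (5) gives the second claim under the prior.

It remains to remove the prior. Messages and outputs range over fixed finite sets. The deterministic protocols therefore form a product of finite sets, which is compact. The error on one federation depends on finitely many coordinates, so it is continuous on this product.

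For any finite family of federations, the minimax theorem gives a mixture of protocols that satisfies the error bound on each member. Each federation imposes a closed condition on the weak-* compact set of Radon probability measures on protocols. By the finite intersection property, one mixture satisfies all these conditions. The parties sample from it using shared randomness. ∎

### A.4 Proof of Theorem 2

For a sequence $(v_t)$ and independent uniform signs $(\varepsilon_t)$, put

$$Q_k(v):=\Big(\mathbb E\Big|\sum_t\varepsilon_tv_t\Big|_k^2\Big)^{1/2}.$$

Define $Q_k^*$ in the same way using the dual norm. Deleting terms cannot increase either quantity. Let $\Delta_t^k:=z_t^k-z_{t-1}^k$ and $D_t^k:=p_t^k-p_{t-1}^k$, with $p_0^k:=0$. Write $U:=U_T(X_1)$.

Each party faces finitely many possible loss sequences, because messages are rounded. Client 1 chooses $z_t$ by Lemma 4 with $\Psi=\sum_kQ_1(\Delta^k)^2$. Since $|z^k-z_0^k|_1^2\le5$ on $\mathcal Z$, we may take $V=5KU^2$. Client $k$ chooses $p_t^k$ by Lemma 4 with $\Psi=Q_k^*(D^k)^2$. The set $P_k$ has dual radius $\sqrt{10}$, so we may take $V=10U_T(X_k)^2=O(U^2)$, by Lemmas 1 and 2.

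Rounding changes each pairing by $O(1/T)$. For all $p^k\in P_k$, the two guarantees therefore read

$$\sum_t\Big[\Phi(s_t)-\Phi^*+\sum_k\langle p_t^k,z_t^k-z^{*k}\rangle\Big]\le O(KU^2)-\sum_kQ_1(\Delta^k)^2,$$

$$\sum_t\big[\langle p^k-p_t^k,2z_{t-1}^k-z_{t-2}^k\rangle-\phi_k(p^k)+\phi_k(p_t^k)\big]\le O(U^2)-Q_k^*(D^k)^2 .$$

Add the first inequality to the sum over $k$ of the second. By (3), we have $\langle p_t^k,z^{*k}\rangle-\phi_k(p_t^k)\le f_k(z^{*k})=0$. This yields

$$\sum_t\Big[\Phi(s_t)-\Phi^*+\sum_k\big(\langle p^k,z_t^k\rangle-\phi_k(p^k)\big)\Big]\le O(KU^2)+\sum_k\big[S_k-Q_1(\Delta^k)^2-Q_k^*(D^k)^2\big],\tag{6}$$

where $S_k:=\sum_t\langle p^k-p_t^k,\Delta_t^k-\Delta_{t-1}^k\rangle$. Since $\Delta_0^k=0$, summation by parts gives

$$S_k=\langle p^k-p_T^k,\Delta_T^k\rangle+\sum_{t<T}\langle D_{t+1}^k,\Delta_t^k\rangle .$$

The first term is $O(1)$. By independence of the signs, the Cauchy–Schwarz inequality and Lemma 1, the second term equals

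$$\mathbb E\Big\langle\sum_{t<T}\varepsilon_tD_{t+1}^k,\sum_{t<T}\varepsilon_t\Delta_t^k\Big\rangle\le\frac32Q_k^*(D^k)\,Q_1(\Delta^k)\le Q_k^*(D^k)^2+Q_1(\Delta^k)^2 .$$

This step needs only the equivalence of the two norms, which is why they can remain private. The right side of (6) is thus $O(KU^2)$.

Choose each $p^k$ to attain (3) at $\bar z^k$. By convexity of $\Phi$, the left side of (6) is at least $T(J(\bar z)-\Phi^*)$. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 3

Write $U:=U_T(X)$. We construct a system satisfying (4) with $\alpha=U/(64T)$.

**Step 1: a nearly extremal martingale.** By Definition 2 and duality, there are a martingale $Y_1,\dots,Y_T$ and an $X^*$-valued variable $G$ on a finite probability space such that $\|Y_T\|_{L_2}=\|G\|_{L_2}=1$ and

$$\sum_{j=1}^T|h_j|\ge U/2,\qquad h_j:=\mathbb E\langle G,Y_j-Y_{j-1}\rangle .$$

We take $G$ measurable at time $T$. Multiply $G$ and all $Y_j$ by one independent uniform sign, revealed at time 1. This makes $\mathbb EY_T=0$ without changing any $h_j$.

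Generate the filtration one step at a time from independent uniform variables $\xi_1,\dots,\xi_T$. We can then write $Y_T=Y(\xi)$ and $G=G(\xi)$ for bounded functions, with $Y_j=\mathbb E[Y\mid\xi_1,\dots,\xi_j]$. If $\xi$ and $\xi'$ share their first $j$ coordinates and are otherwise independent, then

$$\mathbb E\langle G(\xi),Y(\xi')\rangle=\mathbb E\langle G,Y_j\rangle=h_1+\dots+h_j.\tag{7}$$

This includes $j=0$.

**Step 2: two random clocks.** The partial sums in (7) have large total variation but need not alternate. We obtain exact alternation by subtracting two slightly different time changes.

Put $\alpha_0:=U/(16T)$ and $n_j:=\lfloor|h_j|/(2\alpha_0)\rfloor$. Then $\sum_jn_j\ge4T-T\ge n$. Choose integers

$$0=l_1\le l_2\le\dots\le l_{T+1}=n,\qquad l_{j+1}-l_j\le n_j .$$

For each $j$, draw a pair $(\tau_j,\tau_j')$ as follows. Select at most one integer $t\in[l_j,l_{j+1})$, each with probability $2\alpha_0/|h_j|$. These probabilities sum to at most one. Set

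$$(\tau_j,\tau_j'):=\begin{cases}(t,t+1)&\text{if $t$ is selected and }\operatorname{sign}h_j=(-1)^t,\\(t+1,t)&\text{if $t$ is selected and }\operatorname{sign}h_j\ne(-1)^t,\\(l_j,l_j)&\text{if no integer is selected.}\end{cases}$$

Both values lie in $[l_j,l_{j+1}]$, so both sequences $\tau$ and $\tau'$ are nondecreasing. The indicators of $\tau_j\le t$ and $\tau_j'\le t$ differ only when $t$ is selected for $j$. In that case their difference is $(-1)^t\operatorname{sign}h_j$. Each $t<n$ lies in exactly one interval $[l_j,l_{j+1})$, and $t=n$ lies in none. Therefore

$$\frac12\sum_jh_j\big(\Pr[\tau_j\le t]-\Pr[\tau_j'\le t]\big)=\alpha_0H(t),\qquad0\le t\le n.\tag{8}$$

**Step 3: placing the martingale on the tree.** Draw independent uniform variables $\xi_{v,j}$ for all nodes $v$ and all $j\le T$. Draw an independent uniform sign $\sigma$. Let $\rho:=\tau$ if $\sigma=1$, and $\rho:=\tau'$ otherwise. For a leaf $\omega$ with ancestor $\omega(t)$ at depth $t$, define

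$$\xi^\omega:=(\xi_{\omega(\rho_j),j})_{j\le T},\qquad Y_\omega:=Y(\xi^\omega),\qquad G_\omega:=\sigma G(\xi^\omega).$$

Suppose that $\omega\wedge\omega'=t$. Given $\sigma$ and the clocks, the vectors $\xi^\omega$ and $\xi^{\omega'}$ share the coordinates $j$ with $\rho_j\le t$ and are otherwise independent. These coordinates form an initial segment. By (7) and (8),

$$\mathbb E\langle G_\omega,Y_{\omega'}\rangle=\alpha_0H(\omega\wedge\omega'),\qquad\mathbb E\|Y_\omega\|^2=\mathbb E\|G_\omega\|_*^2=1 .$$

**Step 4: sampling.** Take $N$ independent copies of all the randomness in Steps 2 and 3, and set

$$x_\omega:=\frac{(Y_\omega^{(i)})_{i\le N}}{2\sqrt N}\in\ell_2^N(X),\qquad p_\omega:=\frac{(G_\omega^{(i)})_{i\le N}}{2\sqrt N}\in\ell_2^N(X^*).$$

Their squared norms have mean $1/4$. Their pairings have mean $\alpha H(\omega\wedge\omega')$, where $\alpha=\alpha_0/4$. All these quantities are averages of $N$ independent variables bounded in terms of $X$ and $T$.

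Apply Hoeffding's inequality and a union bound. Except with probability $4W^{2n}e^{-c'N}$, where $c'=c'(X,T)>0$, all norms are at most one and (4) holds. For a small enough $c_1$, the hypothesis $\log(2Kb)\le c_1N$ makes this probability less than one. Fix a successful outcome.

Give the two groups of clients in Lemma 6 the losses $\frac\Gamma2g_A$ and $\frac\Gamma2g_B$. These are convex and $(\Gamma/2)$-Lipschitz, and they vanish at $x_{\omega^*}\in\mathcal H$. Averaged over the pointers, the expected mean gap is at least

$$\frac34\cdot\frac13\cdot\frac\Gamma2\cdot\frac{\alpha}{20}=\frac{\Gamma U}{10240\,T}.$$

Some choice of pointers gives at least this value. ∎

### A.6 Proof of Theorem 4

Center $\mathcal H$ at the origin. For each node $v$, draw $u_v$ independently and uniformly from $\{-1,1\}^d/\sqrt d$. With $H(-1):=0$, set

$$x_\omega:=\frac{R}{2\sqrt{n+1}}\sum_{t=0}^nu_{\omega(t)},\qquad p_\omega:=\frac{2\sqrt{n+1}}{R}\sum_{t=0}^n\big(H(t)-H(t-1)\big)u_{\omega(t)} .$$

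Then $\mathbb E\langle p_\omega,x_{\omega'}\rangle=H(\omega\wedge\omega')$. This pairing is an average of $d$ independent variables. Each is a product of two variables with subgaussian norms $O(n)$ and $O(1)$, so it has subexponential norm $O(n)$. By Bernstein's inequality, the pairing deviates from its mean by more than $1/20$ with probability at most $2e^{-cd/n^2}$.

The same inequality gives $\|x_\omega\|_2\le R$ and $\|p_\omega\|_2\le8(n+1)/R$, each with failure probability at most $2e^{-cd}$. If $c_2$ is large enough, a union bound over the $W^{2n}$ pairs gives an outcome satisfying all these estimates.

Define the seminorm $\|\theta\|:=\max_\omega|\langle p_\omega,\theta\rangle|$. Then (4) holds with $\alpha=1$. The functions $g_A,g_B$ of Lemma 6 are $G_0$-Lipschitz for the Euclidean norm, with $G_0:=32T/R$. The points $x_\omega$ form a set of diameter at most $2.1$ in the seminorm, so $|g_A-g_B|\le2.1$ on $\mathbb R^d$.

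Let $\gamma:=\min\{\Gamma/3,\ \beta/(40G_0^2)\}$. Give the first group of clients the Moreau envelope

$$r_A(\theta):=\min_{y\in\mathbb R^d}\Big\{\gamma g_A(y)+\frac\beta2\|\theta-y\|_2^2\Big\},$$

and give the second group the analogous $r_B$. These losses are nonnegative, convex and $\beta$-smooth. They vanish at $x_{\omega^*}$ and differ by at most $2.1\gamma\le\Gamma$. The Lipschitz bound gives

$$r_A\ge\gamma g_A-\frac{\gamma^2G_0^2}{2\beta}\ge\gamma g_A-\frac{\gamma}{80},$$

and likewise for $r_B$. By Lemma 6, $r_A(\hat\theta)+r_B(\hat\theta)\ge\gamma/40$ with probability at least $3/4$. For some choice of pointers, the expected mean gap is therefore at least $\gamma/160$. ∎

### A.7 Proof of Proposition 1

Rescale so that $\Gamma=1$ and $4\lambda=a$. Put $\gamma:=a\frac{K-3}{K-1}-1>0$ and $\tau:=\gamma/(2a)<1$. Let $\mathcal H$ consist of pairs $(u,y)$, where $(u_3,\dots,u_K)$ is a probability vector and $y$ lies in the Euclidean unit ball of dimension $d-K+3$.

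Choose a set $\mathcal V$ of $2^{\Omega(d-K)}$ unit vectors with pairwise inner products at most $1/2$. The caps $\{y:\langle v,y\rangle>9/10\}$ of the unit ball are disjoint, since $\|v+v'\|_2\le\sqrt3$ for $v\ne v'$. Given $S_1,S_2\subset\mathcal V$, define

$$r_i(u,y):=\tau\sum_{v\in S_i}(10\langle v,y\rangle-9)_+^3\quad(i=1,2),\qquad r_k(u,y):=1-u_k\quad(k\ge3).$$

These functions are convex, take values in $[0,1]$ and have minimum zero. Assumption 1 therefore holds.

By symmetry and convexity of $\Phi_\lambda$, the uniform $u$ is optimal for each $y$. Let $h(r_1,r_2)$ be the resulting objective. By (1), on $[0,\tau]^2$,

$$K\,\partial_ih\le1+ar_i-a\frac{K-3}{K-1}\le-\frac\gamma2 .$$

If $S_1\cap S_2\ne\emptyset$, the minimum is $h(\tau,\tau)$. Outside the caps of common elements, one of $r_1,r_2$ vanishes, so the error is at least $\gamma\tau/(2K)$.

Take $\epsilon_0:=\gamma\tau/(6K)$. By Markov's inequality, a protocol with expected error $\epsilon_0$ finds a common element with probability at least $2/3$ whenever one exists. Two more bits verify it. This solves set disjointness on $\mathcal V$, which requires $\Omega(|\mathcal V|)$ bits for randomized protocols with error at most $1/3$ (Kalyanasundaram and Schnitger, 1992). ∎
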